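# Shared Randomness or Entanglement: Near-Tight Bounds for Non-Adaptive Quantum State Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** State certification asks whether an unknown $d$-dimensional state equals a given state or is $\epsilon$-far from it in trace norm. Fixed single-copy measurements need $\Theta(d^2/\epsilon^2)$ copies. Shared randomness saves a factor $\sqrt d$, and Wadhwa and Chen showed that measuring $t\le d^2$ copies jointly saves a factor of about $\sqrt t$. They asked what tradeoff is possible with both resources.

We show that a non-adaptive tester cannot combine the two savings by more than a logarithmic factor. For large $d$, every $t$, and every $\epsilon$ below an absolute constant, the copy complexity with non-adaptive $t$-copy measurements is
$$\frac d{\epsilon^2}+\min\Big\{\frac{d^2}{t\epsilon^4},\ \frac{d^2}{\sqrt{d+t}\,\epsilon^2}\Big\}$$
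up to a factor $O(\log d)$. The lower bound improves the previous one by up to a factor $d^{1/4}/\log d$ and removes its restriction to high precision. It rests on a new inequality: at the maximally mixed state, the normalized Fisher information of any $t$-copy measurement has squared Frobenius norm $O(t\log d+d\log^2d)$.

Two consequences follow. Adaptivity gives a polynomial advantage for mixedness testing when $t=d$ and $\epsilon\le d^{-1/4}$. Comparing two unknown states that are measured separately and non-adaptively takes $\tilde\Theta(d^{4/3}/\epsilon^{4/3}+d/\epsilon^2)$ copies, even with shared randomness and unlimited entanglement among the copies of each state.

## 1 Introduction

In *quantum state certification*, a tester is given the description of a $d$-dimensional state $\sigma$ and copies of an unknown state $\rho$. It must decide whether $\rho=\sigma$ or $\|\rho-\sigma\|_1\ge\epsilon$. The case $\sigma=I/d$ is called *mixedness testing*. With unrestricted measurements, the worst-case cost is $\Theta(d/\epsilon^2)$ copies [OW15, BOW19]. With a fixed list of single-copy measurements, it is $\Theta(d^2/\epsilon^2)$ [Yu21, LA24].

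Two resources narrow this gap. The first is randomness shared across measurements: measuring every copy in the same random basis lowers the cost to $O(d^{3/2}/\epsilon^2)$ [BCL20, CLO22]. The second is limited entanglement. Wadhwa and Chen [WC26] showed that fixed measurements on $t\le d^2$ copies at a time lower the cost to $\tilde O(d^2/(\sqrt t\epsilon^2))$.

For non-adaptive testers with both resources, [WC26, Theorem 1.2] gives the lower bound
$$\Omega\Big(\frac{d^{3/2}}{t^{1/4}\epsilon^2}+\frac d{\epsilon^2}\Big)\qquad\text{when }\epsilon=O(d^{-3/2}t^{-7/4}).\tag{1.1}$$
This bound is tight at $t=1$ and at $t=d^2$, which makes it a natural guess for the whole tradeoff. However, Wadhwa and Chen report that their attempts to use shared randomness in a $t$-copy tester were unsuccessful, and they leave the matter open [WC26, Section 1.3].

> *Can a non-adaptive tester benefit from shared randomness and limited entanglement at the same time?*

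We prove that, up to a logarithmic factor, it cannot.

### 1.1 Our results

A *non-adaptive $t$-copy tester* first draws a random seed. The seed determines a division of at most $N$ copies into batches of size at most $t$, together with a POVM for each batch. The tester's answer may depend on the seed and all outcomes. The measurements are *fixed* if they do not depend on the seed. We require success probability $2/3$.

Throughout, $d_0$ and $\epsilon_0$ are absolute constants and logarithms are natural. Define
$$\Phi(d,t)=\min_{s\ge1}\Big\{e^s\,t\log d+\frac{d\log^2d}{s^2}\Big\}.$$
Taking $s=1$ gives $\Phi=O(t\log d+d\log^2d)$. If $t\le d^{1-c}$ with $0<c\le1$, then taking $s=1+\frac c2\log d$ gives $\Phi=O(d/c^2)$.

**Theorem 1.1 (Non-adaptive certification).** *Let $d\ge d_0$, $t\ge1$ and $0<\epsilon\le\epsilon_0$. Every non-adaptive $t$-copy mixedness tester uses*
$$\Omega\Big(\frac d{\epsilon^2}+\min\Big\{\frac{d^2}{t\epsilon^4},\ \frac{d^2}{\sqrt{\Phi(d,t)}\,\epsilon^2}\Big\}\Big)$$
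*copies. Conversely, every $d$-dimensional state can be certified by a non-adaptive $t$-copy tester using*
$$O\Big(\frac d{\epsilon^2}+\min\Big\{\frac{d^2}{t\epsilon^4},\ \frac{d^2}{\sqrt{d+t}\,\epsilon^2}\Big\}\Big)$$
*copies. For $t\ge d$, fixed measurements attain this upper bound.*

The two bounds are always within a factor $O(\log d)$. They agree up to constants when $t\le d^{1-c}$ for a fixed $c>0$. For constant $\epsilon$ they agree for every $t$, because $\Phi=O(t^2)$ once $t\ge d^{3/4}$, and the complexity is then $\Theta(d+\min\{d^{3/2},d^2/t\})$.

The tradeoff therefore begins with a plateau. If $t\le d^{0.99}$ and $t\le\sqrt d/\epsilon^2$, joint measurements save only a constant factor over single-copy ones. Once $t\ge d$, shared randomness saves at most a logarithmic factor. For $t\le d^2$, the bound (1.1) falls short by a factor $\min\{t,d^2/t\}^{1/4}$, up to logarithms.

The main ingredient is an inequality about a single measurement. Let $F_{\mathcal M}$ be the Fisher information matrix of a $t$-copy POVM $\mathcal M$ at $I/d$, divided by the quantum Fisher information $td$ (see Section 2.1). We write $\|\cdot\|_2$ for the Frobenius norm.

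**Theorem 1.2 (Fisher information inequality).** *For all $d\ge2$, $t\ge1$, $s\ge1$, and every POVM $\mathcal M$ on $(\mathbb C^d)^{\otimes t}$,*
$$\|F_{\mathcal M}\|_2^2\le16e^s\,t\log d+\frac{24\,d\log^2d}{s^2}.$$
*In particular, $\|F_{\mathcal M}\|_2^2\le24\,\Phi(d,t)$.*

The estimates in [WC26] give $\|F_{\mathcal M}\|_2^2\le2d\sqrt t$. For $t\le d^2$, Theorem 1.2 is optimal up to logarithms (Remark 4.2).

Next, consider *closeness testing*, in which $\sigma$ is also unknown and the tester receives $N$ copies of each state. Call a tester *separated* if no batch contains copies of both states. Separated non-adaptive testers model two laboratories that share a random string and report classical data to a referee. The reduction from closeness testing to tomography in [WC26] has this form, and the next theorem determines how far any such reduction can go.

**Theorem 1.3 (Separated closeness testing).** *Let $d\ge d_0$, $t\ge1$ and $0<\epsilon\le\epsilon_0$. The copy complexity of closeness testing with separated non-adaptive $t$-copy testers is*
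$$\Omega\Big(\frac{d^2}{\sqrt{\Phi(d,t)}\,\epsilon^2}+\frac{d^{4/3}}{\epsilon^{4/3}\log^{1/3}d}+\frac d{\epsilon^2}\Big)\quad\text{and}\quad O\Big(\frac{d^2}{\sqrt{d+t}\,\epsilon^2}+\frac{d^{4/3}}{\epsilon^{4/3}}+\frac d{\epsilon^2}\Big).$$

When $d\epsilon^2\gg\log d$, these testers cannot reach the unrestricted rate $O(d/\epsilon^2)$ for any $t$. For large $t$, the upper bound coincides with the classical rate for closeness testing on $d^2$ symbols [CDVV14].

Finally, the assumption of non-adaptivity in Theorem 1.1 is necessary.

**Corollary 1.4 (Adaptivity helps).** *Let $t=d\ge d_0$ and $\epsilon\le\min\{\epsilon_0,d^{-1/4}\}$. Non-adaptive $t$-copy mixedness testing needs $\Omega(d^{3/2}/(\epsilon^2\log d))$ copies. A $t$-copy tester that chooses a second round of measurements after seeing the first needs only $O(d^{5/4}/\epsilon^2)$.*

For $t=1$, by contrast, adaptivity does not improve the rate [CHLL22].

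### 1.2 Technical overview

**The Frobenius norm.** At high precision, the lower bound for a non-adaptive tester takes the form $d^2/(\epsilon^2\|F\|_2)$. The proof of (1.1) controls $\|F\|_2$ through $F\preceq I$ and $\operatorname{tr}F\le2d\sqrt t$. These constraints leave room for a measurement that is fully efficient in about $d\sqrt t$ directions. We show that a measurement can be fully efficient in only $\tilde O(d+t)$ directions.

**One extra register.** Normalize a measurement operator to a state on $t$ registers, and let $\omega_x$ be its average one-register marginal. Then $\|F\|_2^2/t^2$ is the $\chi^2$-divergence of $\mathbb E[\omega_x\otimes\omega_x]$ from the maximally mixed state.

We attach one more register, prepared in the state $\omega_x$. It has at most $\log d$ nats of mutual information with the other $t$ registers, and those are independent once we average over $x$. Strong subadditivity then shows that $\mathbb E[\omega_x\otimes\omega_x]$ has relative entropy at most $(\log d)/t$ from the maximally mixed state.

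**Large eigenvalues.** Relative entropy controls $\chi^2$ only on the bounded part of the spectrum. For the remainder, we repeat the argument with $\omega_x^T$ in the extra register, and we allow a matrix weight on that register. The partial transpose of a positive operator is dominated by its marginal, and this marginal supplies the weight. This step produces the term of order $d$.

**All precisions.** We do not approximate $\rho^{\otimes t}$ by its linear part. Instead, we follow the acceptance probability along a Gaussian heat flow started at $I/d$. Its rate of change is a Laplacian, which splits exactly into a term within batches and a term across batches. These give the two entries of the minimum in Theorem 1.1. A mixing channel transfers both estimates from $I/d$ to every state $\rho\succeq I/(2d)$.

### 1.3 Discussion

**Are the logarithms necessary?** We do not know whether $\|F_{\mathcal M}\|_2^2=O(d+t)$ always holds. If it does, our proofs make Theorems 1.1 and 1.3 tight up to constants.

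**Other measurement models.** For $t\ge d$, Theorem 1.1 also determines the cost with fixed or privately random measurements, up to a factor $O(\log d)$. It does not do so for $t\ll d$, where those models are weaker. We prove no new lower bound for adaptive testers.

### 1.4 Related work

**Certification.** The closest work is [WC26], from which we take the model, the marginals $\omega_x$, and the idea of testing with repeated state estimates. Earlier $t$-copy lower bounds, with a weaker dependence on $t$, appear in [CCHL21]. Seyfried, Sen and Tomamichel [SST26] show that adaptivity helps for a different task, single-copy closeness testing in fidelity. Anshu, Landau and Liu [ALL22] study inner product estimation between separate laboratories.

**Information matrices.** The role of the Frobenius norm in testing with shared randomness was identified classically in [ACT20] and for single-copy measurements in [LA24]. For classical adaptive testing, [ACLST22] replaces it by the geometric mean of the trace and operator norms, and gives a separation. Corollary 1.4 exhibits the same phenomenon for $t$-copy measurements.

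The tight $t$-copy tomography lower bounds of [KLMR26, NZ26] hold without a high-precision assumption. The relevant quantity for tomography is the trace of the Fisher information, which does not determine its Frobenius norm.

**Techniques.** Spreading a mutual information budget over many registers is familiar from de Finetti theorems [BH13], and [BÖ21] bounds classical Fisher information by mutual information. Recentering a state by mixing it with a known state appears in [CLL24]. Lee and Wadhwa [LW26] use Gaussian perturbations of $I/d$ for single-copy purity estimation. They also measure fresh copies in the eigenbasis of an earlier estimate, as we do in Section 3.2. The reweighting in Section 3.1 is a matrix version of classical flattening [CDVV14, DK16].

### 1.5 Organization

Section 2 collects notation and known results. Section 3 proves the upper bounds. Section 4 proves Theorem 1.2, and Section 5 derives the lower bounds from it. Sections 4 and 5 do not depend on Section 3, except in the proof of Corollary 1.4.

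## 2 Preliminaries

We write $\|\cdot\|_p$ for Schatten norms, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for Hermitian $X,Y$. Let $\mathbb H$ be the real space of traceless Hermitian $d\times d$ matrices, with orthonormal basis $V_1,\dots,V_{d^2-1}$. Recall that $\sum_\mu V_\mu\otimes V_\mu=\mathrm{SWAP}-I/d$.

**Fact 2.1 (Known rates).**

1. Mixedness testing needs $\Omega(d/\epsilon^2)$ copies for $\epsilon\le\epsilon_0$, with any measurements [OW15].
2. Certification and closeness testing can be done with $O(d^{3/2}/\epsilon^2)$ copies, by measuring single copies non-adaptively in shared random bases ([CLO22]; for closeness testing see also [WC26, Section 1.3] and [SST26]).
3. For $t\ge2$, certification can be done with $O(d/\epsilon^2+d^2/(t\epsilon^4))$ copies and fixed $t$-copy measurements ([BOW19], [WC26, Appendix A]).

### 2.1 Scores and Fisher information

Let $\mathcal M=\{M_x\}$ be a POVM on $k$ copies, with all $M_x\neq0$. For continuous POVMs, replace sums by integrals. Put
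$$\hat M_x=\frac{M_x}{\operatorname{tr}M_x},\qquad\omega_x=\frac1k\sum_{j=1}^k(\hat M_x)_j,$$
where $(\cdot)_j$ is the marginal on register $j$. Expectations over $x$ use the law $\operatorname{tr}(M_x)/d^k$. Thus
$$\mathbb E\hat M_x=I/d^k,\qquad\mathbb E\,\omega_x=I/d.\tag{2.1}$$

The gradient in $\mathbb H$ of $\log\operatorname{tr}(M_x\rho^{\otimes k})$ at $\rho=I/d$ is the *score* $S_x=kd(\omega_x-I/d)$, which has mean zero. Define
$$(F_{\mathcal M})_{\mu\nu}=\frac1{kd}\,\mathbb E\big[\langle S_x,V_\mu\rangle\langle S_x,V_\nu\rangle\big].$$
In the notation of [WC26], $F_{\mathcal M}$ is $k\tilde{\mathcal H}$ restricted to $\mathbb H$. As shown there, $F_{\mathcal M}\preceq I$. Indeed, for $X\in\mathbb H$ and $K=\sum_jX_j$,
$$\mathbb E\langle S_x,X\rangle^2=d^2\,\mathbb E\big[\operatorname{tr}(\hat M_xK)^2\big]\le d^{2-k}\operatorname{tr}K^2=kd\|X\|_2^2.\tag{2.2}$$

### 2.2 An unbiased state estimator

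Our upper bounds use the estimator of Pelecanos, Spilecki, Tang and Wright. The properties below follow from its definition, its second moment [PSTW25, Theorem 6.4], and the standard bound on the expected length $\ell$ of a partition obtained by weak Schur sampling. These ingredients are restated in [WC26, Section 3].

**Fact 2.2.** *Let $k\ge1$ and $\eta=k^{-1/2}$. There is a fixed $k$-copy measurement that outputs a Hermitian matrix $\hat\rho$ of trace one and a positive integer $\ell$. For every state $\rho$ and every Hermitian $X$,*
$$\mathbb E\hat\rho=\rho,\qquad\hat\rho\succeq-\tfrac\ell kI,\qquad\mathbb E\ell\le2\sqrt k,\qquad\mathbb V[\langle X,\hat\rho\rangle]\le\tfrac2k\operatorname{tr}\big((\rho+\eta I)X^2\big).$$

Let $\rho$ have eigenvectors $e_a$ and eigenvalues $p_a$. Applying the variance bound to the real and imaginary parts of a matrix entry gives $\mathbb E|(\hat\rho-\rho)_{ab}|^2\le(p_a+p_b+2\eta)/k$. If $k\le d^2$, then $d\eta\ge1$, and summing over $b$ gives
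$$\mathbb E\|(\hat\rho-\rho)e_a\|^2\le\frac{3d(p_a+\eta)}k.\tag{2.3}$$

## 3 Upper bounds

### 3.1 Certification and closeness testing

The certification algorithm of [WC26] buckets the spectrum of $\sigma$, which costs logarithms and requires knowing $\sigma$. The following tester avoids both.

**Proposition 3.1.** *For $1\le k\le d^2$, there is a separated closeness tester with fixed $k$-copy measurements that uses $O(d^2/(\sqrt k\epsilon^2)+k)$ copies.*

We first deduce the upper bounds in the main theorems.

*Proof of the upper bounds in Theorems 1.1 and 1.3.* For $t<d$, both follow from items 2 and 3 of Fact 2.1. Item 3 is not needed when $t=1$.

Now let $t\ge d$. For Theorem 1.3, apply Proposition 3.1 with $k=\lfloor\min\{t,d^2,(d/\epsilon)^{4/3}\}\rfloor$.

For Theorem 1.1, apply it with $k=\lfloor\min\{t,d^2,d/\epsilon^2\}\rfloor$, and simulate the outcomes for $\sigma$ from its description. This costs $O(d^2/(\sqrt t\epsilon^2)+d/\epsilon^2)$ copies. Take the better of this tester and the one in item 3. ∎

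*Proof of Proposition 3.1.* Let $\eta=k^{-1/2}$ and $\Delta=\rho-\sigma$. For $Y\succeq0$, define $\mathcal L_Y(X)=YX+XY$ on Hermitian matrices, so that $\langle X,\mathcal L_YX\rangle=2\operatorname{tr}(YX^2)$.

**The statistic.** Apply the estimator of Fact 2.2 to $2n+1$ batches of each state. From the first outputs $(\hat\rho,\ell)$ and $(\hat\sigma,\ell')$, form
$$Q_\rho=\hat\rho+(\ell/k+\eta)I,\qquad Q_\sigma=\hat\sigma+(\ell'/k+\eta)I,\qquad Q=Q_\rho+Q_\sigma.$$
Both $Q_\rho$ and $Q_\sigma$ are at least $\eta I$, and $\mathbb E\operatorname{tr}Q\le8d\eta$.

The remaining batches give independent matrices $\hat\Delta_1,\hat\Delta_2$, each an average of $n$ differences of estimates. With $\mathcal W=\mathcal L_Q^{-1}$, compute
$$Z=\langle\hat\Delta_1,\mathcal W\hat\Delta_2\rangle.$$
The matrix $Q$ enters only this classical computation, so the measurements are fixed.

**The weight.** Let $R=\rho+\sigma+2\eta I$ and $\zeta=\|Q^{-1/2}RQ^{-1/2}\|_2$. We claim that $\mathbb E\zeta\le7\sqrt d$.

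Applying $Q_\rho^{-1}$ to the identity $(p_a+\ell/k+\eta)e_a=Q_\rho e_a-(\hat\rho-\rho)e_a$ gives
$$(p_a+\eta)\|Q_\rho^{-1}e_a\|\le1+\eta^{-1}\|(\hat\rho-\rho)e_a\|.$$
By (2.3) and $k\eta^2=1$,
$$\mathbb E\|Q_\rho^{-1}\rho\|_2^2\le\sum_a\frac{p_a^2}{(p_a+\eta)^2}\big(2+6d(p_a+\eta)\big)\le8d.$$
Since $Q^{-1/2}Q_\rho^{1/2}$ is a contraction,
$$\|Q^{-1/2}\rho Q^{-1/2}\|_2\le\|Q_\rho^{-1/2}\rho Q_\rho^{-1/2}\|_2\le\|Q_\rho^{-1}\rho\|_2.$$
The same bounds hold for $\sigma$, and $\|2\eta Q^{-1}\|_2\le\sqrt d$. The claim follows from the triangle inequality.

By Markov's inequality, with probability at least $0.9$ we have both $\operatorname{tr}Q\le160d\eta$ and $\zeta\le140\sqrt d$. Condition on such a $Q$.

**The mean.** The mean of $Z$ is $m=\langle\Delta,\mathcal W\Delta\rangle$. For $U=\operatorname{sign}\Delta$, Cauchy–Schwarz gives
$$\|\Delta\|_1^2=\langle U,\Delta\rangle^2\le\langle U,\mathcal L_QU\rangle\,m\le2m\operatorname{tr}Q.$$
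So $m=0$ if $\rho=\sigma$, and $m\ge m_0:=\epsilon^2/(320d\eta)$ if the states are $\epsilon$-far.

**The variance.** By Fact 2.2, the covariance operator $\mathcal C$ of $\hat\Delta_i$ satisfies $\mathcal C\preceq\mathcal L_R/(nk)$. Put $v=\|\mathcal W^{1/2}\mathcal C\mathcal W^{1/2}\|_2$. By independence,
$$\mathbb V[Z]=2\langle\mathcal W\Delta,\mathcal C\mathcal W\Delta\rangle+v^2\le2mv+v^2.$$

To bound $v$, extend these maps to all complex matrices, which preserves their Frobenius norms. Then $\mathcal L_R$ is the sum of left and right multiplication by $R$. Work in an eigenbasis of $Q$, with eigenvalues $q_a$. After conjugation by $\mathcal W^{1/2}$, each of the two summands has squared norm
$$\sum_{a,a',b}\frac{|R_{aa'}|^2}{(q_a+q_b)(q_{a'}+q_b)}\le d\zeta^2.$$
Hence $v\le2\sqrt d\,\zeta/(nk)\le280d/(nk)$.

Choose the least $n$ for which $280d/(nk)\le m_0/100$, and accept when $Z<m_0/2$. By Chebyshev's inequality, the conditional error probability is below $0.1$, so the total error is below $0.2$. The number of copies is $(2n+1)k=O(d^2\eta/\epsilon^2+k)$. ∎

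### 3.2 Mixedness testing in two rounds

The next tester is needed only for Corollary 1.4.

**Proposition 3.2.** *For $1\le k\le d^2$ and $\epsilon\le1$, two rounds of measurements on at most $k$ copies at a time solve mixedness testing with $O(d^{3/2}/(k^{1/4}\epsilon^2)+k)$ copies.*

*Proof.* Let $\Delta=\rho-I/d$, $m=\|\Delta\|_2^2$, $\eta=k^{-1/2}$ and $N=nk$. Average $n$ estimates from Fact 2.2 and subtract $I/d$, obtaining $X\in\mathbb H$ with mean $\Delta$. Then measure the observable $X$ on each of $N$ fresh copies, and let $Y$ be the average result.

We have $\mathbb E[Y\mid X]=\langle\Delta,X\rangle$, so $\mathbb EY=m$. Fact 2.2 gives $\mathbb V[\langle\Delta,X\rangle]\le4m/N$. By (2.3) and $\operatorname{tr}\rho^2=m+1/d\le m+\eta$,
$$\mathbb E\operatorname{tr}(\rho X^2)\le m+\frac{3d(m+2\eta)}N.$$
The law of total variance therefore gives
$$\mathbb V[Y]\le\frac{5m}N+\frac{3d(m+2\eta)}{N^2}.$$

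If $\rho$ is $\epsilon$-far from $I/d$, then $m\ge m_0:=\epsilon^2/d$. Take $N\ge Cd^{3/2}\sqrt\eta/\epsilon^2$, which is at least $Cd/\epsilon^2$. The variance is then $O(\max\{m,m_0\}^2/C)$. For a large constant $C$, comparing $Y$ with $m_0/2$ succeeds by Chebyshev's inequality. ∎

## 4 The Fisher information of a $t$-copy measurement

This section proves Theorem 1.2. Fix a $t$-copy POVM and $s\ge1$, and set
$$\delta=\frac{\log d}t,\qquad u=2\sqrt{e^s\delta},\qquad w=\frac{2\delta}s.$$
Write $\tau=\operatorname{tr}/d^2$ for the normalized trace on $\mathbb C^d\otimes\mathbb C^d$.

**Lemma 4.1 (Weighted correlation bound).** *Assign to each outcome $x$ a $d$-dimensional state $\xi_x$, with $\mathbb E\xi_x=I/d$. Let $B=d^2\,\mathbb E[\xi_x\otimes\omega_x]-I$. Suppose that $H$ is Hermitian, $\beta\succeq0$, and $-\beta\otimes I\preceq H\preceq\beta\otimes I$. Then*
$$\tau(BH)\le u\sqrt{\tau(H^2)}+w\,\frac{\operatorname{tr}\beta}d.$$

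The theorem follows from three applications of this lemma.

*Proof of Theorem 1.2.* Let $A=d^2\,\mathbb E[\omega_x\otimes\omega_x]-I$, so that $A\succeq-I$. By (2.1),
$$A=\frac dt\sum_{\mu,\nu}(F_{\mathcal M})_{\mu\nu}\,V_\mu\otimes V_\nu,\qquad\text{and hence}\qquad\|F_{\mathcal M}\|_2^2=t^2\tau(A^2).$$
Let $\Gamma$ denote transposition of the first factor. Lemma 4.1 applies to $B=A$, with $\xi_x=\omega_x$. It also applies to $B=A^\Gamma$, with $\xi_x=\omega_x^T$.

Put $\kappa=u^2/w=2se^s\ge1$, and let $\Pi$ be the spectral projector of $A$ for the interval $(\kappa,\infty)$. Write $A=P+R$ with $P=A\Pi$. Then $P\succeq0$, $\|R\|_\infty\le\kappa$ and $PR=0$. We will repeatedly use the fact that $y\le a\sqrt y+c$ implies $y\le a^2+2c$.

**The bounded part.** Apply the lemma to $A$ with $H=R$ and $\beta=\kappa I$. This gives
$$\tau(R^2)=\tau(AR)\le u\sqrt{\tau(R^2)}+u^2,$$
so $\tau(R^2)\le3u^2$.

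**The trace of the large part.** Apply the lemma to $A$ with $H=\Pi$ and $\beta=I$. Since $\tau(\Pi)\le\tau(P)/\kappa$,
$$\tau(P)\le u\sqrt{\tau(P)/\kappa}+w,$$
so $\tau(P)\le u^2/\kappa+2w=3w$.

**The norm of the large part.** The maps $X\mapsto\operatorname{tr}(X)I\pm X^T$ are completely positive, because their Choi matrices are $I\pm\mathrm{SWAP}$. Apply them to the second factor of $P$, and then transpose the whole matrix. This shows that
$$-\beta\otimes I\preceq P^\Gamma\preceq\beta\otimes I\qquad\text{for }\beta=(\operatorname{tr}_2P)^T.$$
Here $\operatorname{tr}(\beta)/d=d\,\tau(P)\le3dw$. Partial transposition preserves inner products, so the lemma applied to $A^\Gamma$ with $H=P^\Gamma$ gives
$$\tau(P^2)=\tau(AP)=\tau(A^\Gamma P^\Gamma)\le u\sqrt{\tau(P^2)}+3dw^2.$$
Therefore $\tau(P^2)\le u^2+6dw^2$.

Adding the two parts,
$$\tau(A^2)\le4u^2+6dw^2=16e^s\delta+\frac{24d\delta^2}{s^2}.$$
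Multiplying by $t^2$ completes the proof. ∎

*Proof of Lemma 4.1.* Let $b=\operatorname{tr}(\beta)/d$. If $b=0$ then $H=0$, so assume $b>0$. Put $\gamma=\beta+bI$ and $\pi=\gamma/(2bd)$. Then $\pi$ is a state of full rank.

**An entropy bound.** On registers $0,1,\dots,t$, define
$$\Omega=\frac1{2b}\,\mathbb E\big[\gamma^{1/2}\xi_x\gamma^{1/2}\otimes\hat M_x\big].$$
Because $\mathbb E\xi_x=I/d$, this is a state whose marginal on register $0$ is $\pi$. Using $\xi_x\preceq I$ and (2.1),
$$\Omega\preceq d\cdot\pi\otimes(I/d)^{\otimes t}.$$
Operator monotonicity of the logarithm gives $D(\Omega\,\|\,\pi\otimes(I/d)^{\otimes t})\le\log d$, where $D$ is the relative entropy.

On the other hand, write $S(\cdot\mid\cdot)$ for conditional von Neumann entropy in the state $\Omega$. Strong subadditivity gives
$$\begin{aligned}
D\big(\Omega\,\|\,\pi\otimes(I/d)^{\otimes t}\big)&=t\log d-S(1\cdots t\mid0)\\
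&\ge\sum_{j=1}^t\big(\log d-S(j\mid0)\big)=\sum_{j=1}^tD(\Omega_{0j}\,\|\,\pi\otimes I/d).
\end{aligned}$$
Let $\nu=\frac1t\sum_j\Omega_{0j}$ and $\nu_0=\pi\otimes I/d$. By convexity of relative entropy,
$$D(\nu\,\|\,\nu_0)\le\delta.\tag{4.1}$$

**Testing with $H$.** From here on, $\gamma$ acts on the first of two factors. Let $K=\gamma^{-1/2}H\gamma^{-1/2}$, so that $\|K\|_\infty\le1$. We have $\nu-\nu_0=\gamma^{1/2}B\gamma^{1/2}/(2bd^2)$ and $\gamma\succeq bI$. Consequently,
$$\operatorname{tr}\big((\nu-\nu_0)K\big)=\frac{\tau(BH)}{2b},\qquad v:=\operatorname{tr}(\nu_0K^2)=\frac{\tau(H\gamma^{-1}H)}{2b}\le\frac{\tau(H^2)}{2b^2}.\tag{4.2}$$
We may assume $H\ne0$, so that $v>0$.

Measure $\nu$ and $\nu_0$ in an eigenbasis of $K$. By data processing, (4.1) also holds for the two outcome distributions. For $0<\theta\le s$, the classical variational formula for relative entropy gives
$$\theta\operatorname{tr}(\nu K)\le\delta+\log\operatorname{tr}(\nu_0e^{\theta K})\le\delta+\theta\operatorname{tr}(\nu_0K)+\tfrac12e^s\theta^2v.$$
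The second step uses $e^y\le1+y+e^sy^2/2$ for $y\le s$. Choosing $\theta=\min\{s,\sqrt{2\delta/(e^sv)}\}$ yields
$$\operatorname{tr}\big((\nu-\nu_0)K\big)\le\sqrt{2e^s\delta v}+\delta/s.$$
Multiply by $2b$ and substitute (4.2). ∎

**Remark 4.2 (Both terms are needed).** Measuring each copy in the standard basis makes $F_{\mathcal M}$ the projector onto traceless diagonal matrices, so $\|F_{\mathcal M}\|_2^2=d-1$.

For $t\le d^2$, the estimator of Fact 2.2 satisfies $\mathbb V[\langle X,\hat\rho\rangle]\le4t^{-3/2}\|X\|_2^2$ at $I/d$. The Cramér–Rao inequality then gives $F_{\mathcal M}\succeq\frac{\sqrt t}{4d}I$, so $\|F_{\mathcal M}\|_2^2\ge t/32$.

## 5 Lower bounds

### 5.1 Derivatives of the acceptance probability

The probability $f(\rho)$ that a tester answers "equal" is a polynomial on $I/d+\mathbb H$. Write $\partial_\mu$ for the derivative along $V_\mu$, and $\nabla^2=\sum_\mu\partial_\mu^2$. For a closeness tester, write $f(\rho,\sigma)$, and let $\partial'_\mu$ act on the second argument. Let
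$$\phi=\sqrt{24\,\Phi(d,\min\{t,N\})}.$$
Since $\Phi$ increases with its second argument, Theorem 1.2 gives $\|F_{\mathcal M}\|_2\le\phi$ for every measurement available to the tester.

**Lemma 5.1.** *Let $\rho,\sigma\succeq I/(2d)$ be states.*

1. *A non-adaptive $t$-copy tester using at most $N$ copies satisfies*
$$|\nabla^2f(\rho)|\le4\sqrt2\,\big(d^2\sqrt{Nt}+Nd\phi\big).$$
2. *A separated non-adaptive $t$-copy tester using at most $N$ copies of each state satisfies*
$$\Big|\sum_\mu\partial_\mu\partial'_\mu f(\rho,\sigma)\Big|\le4Nd\phi.$$

*In both cases, every first partial derivative has absolute value at most $2\sqrt{Nd}$.*

*Proof.* **Recentering.** The map
$$\mathcal N(X)=\tfrac12X+\operatorname{tr}(X)\big(\rho-\tfrac I{2d}\big)$$
is a channel, and $\mathcal N(I/d+2X)=\rho+X$ for $X\in\mathbb H$. Applying $\mathcal N$ to each copy before it is measured produces a tester of the same type. Its acceptance probability $\tilde f$ satisfies $f(\rho+X)=\tilde f(I/d+2X)$. For closeness testing, use the analogous channel on the copies of $\sigma$.

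It is therefore enough to work at $I/d$, at the cost of a factor $2$ per derivative. By averaging, we may also fix the seed.

Let the batch sizes be $t_i$. At $I/d$, the scores $S_i$ are independent and centered, with covariances $t_idF_i$. By (2.2),
$$|\partial_\mu f|\le\mathbb E\Big|\sum_i\langle S_i,V_\mu\rangle\Big|\le\sqrt{Nd}.$$

**One unknown state.** Let $p=\prod_ip_i$ be the likelihood of the outcomes. The product rule gives
$$\frac{\nabla^2p}p=\sum_iL_i+\sum_{i\ne j}\langle S_i,S_j\rangle,\qquad L_i=\frac{\nabla^2p_i}{p_i}.\tag{5.1}$$
Moreover, $|\nabla^2f|$ is at most the expected absolute value of (5.1).

For a batch of size $k$, differentiating $\rho^{\otimes k}$ twice shows that
$$L_i=d^2\operatorname{tr}(\hat M_xW),\qquad W=2\sum_{1\le a<b\le k}(\mathrm{SWAP}_{ab}-I/d).$$
The operator $\mathrm{SWAP}-I/d$ has zero partial trace over either register. Hence the summands of $W$ are traceless and pairwise orthogonal, and
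$$\frac{\operatorname{tr}W^2}{d^k}=4\binom k2(1-d^{-2})\le2k^2.$$
By (2.1) and $\operatorname{tr}(\hat M_xW)^2\le\operatorname{tr}(\hat M_xW^2)$, we get $\mathbb EL_i=0$ and $\mathbb EL_i^2\le2d^4t_i^2$. Thus
$$\mathbb E\Big(\sum_iL_i\Big)^2\le2d^4Nt.$$

For the second sum in (5.1), terms from different unordered pairs are uncorrelated. Therefore
$$\mathbb E\Big(\sum_{i\ne j}\langle S_i,S_j\rangle\Big)^2=4d^2\sum_{i<j}t_it_j\operatorname{tr}(F_iF_j)\le2N^2d^2\phi^2.$$
Cauchy–Schwarz now proves item 1.

**Two unknown states.** Let $S$ and $S'$ be the total scores from the batches of $\rho$ and of $\sigma$. The likelihood factors between the two states, so $|\sum_\mu\partial_\mu\partial'_\mu f|\le\mathbb E|\langle S,S'\rangle|$. By independence,
$$\mathbb E\langle S,S'\rangle^2=d^2\sum_{i,j}t_it'_j\operatorname{tr}(F_iF'_j)\le N^2d^2\phi^2.$$
This proves item 2. ∎

### 5.2 The hard instance

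Let $G$ be a standard Gaussian vector in $\mathbb H$, that is, a GUE matrix with its trace removed. Standard concentration bounds show that, except with probability $e^{-\Omega(d)}$,
$$\|G\|_\infty\le3\sqrt d\qquad\text{and}\qquad\|G\|_2^2\ge d^2/2.\tag{5.2}$$
On this event, $\|G\|_1\ge\|G\|_2^2/\|G\|_\infty\ge d^{3/2}/6$. Set
$$\alpha=6\epsilon/d^{3/2},\qquad\rho_G=I/d+\alpha G.$$
Then (5.2) implies $\|\rho_G-I/d\|_1\ge\epsilon$. If $\epsilon\le1/60$, we also have $\rho_G\succeq I/(2d)$ whenever $\|G\|_\infty\le5\sqrt d$.

Since $\rho_G$ need not be a state for large $G$, we use a smooth cutoff. Fix a smooth probability density $\psi$ supported in $[-1,1]$. Let $\chi$ be the convolution of the indicator of $\{\|G\|_\infty\le4\sqrt d\}$ with the density $\prod_\mu d\,\psi(d\,y_\mu)$. This density is supported in the unit ball of $\mathbb H$. Hence:

- $0\le\chi\le1$, and $\chi=1$ on a neighborhood of $\{\|G\|_\infty\le3\sqrt d\}$;
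- $\chi$ is supported in $\{\|G\|_\infty\le5\sqrt d\}$;
- $|\partial_\mu\chi|=O(d)$ and $|\partial_\mu^2\chi|=O(d^2)$.

### 5.3 Putting things together

In both theorems, the term $d/\epsilon^2$ comes from item 1 of Fact 2.1. We may assume $N\le d^2/\epsilon^2$, since otherwise the claimed bounds already hold. On the support of $\chi$ we then have $0\le f\le1$, and Lemma 5.1 gives
$$\alpha|\partial_\mu f|\le12.\tag{5.3}$$
The same bound holds for $\partial'_\mu$. All $o(1)$ terms below tend to zero with $d$, uniformly in $t$, $\epsilon$ and the tester.

*Proof of the lower bound in Theorem 1.1.* Let $h(G)=\chi(G)f(\rho_G)$, which is smooth and compactly supported. Correctness of the tester and (5.2) give $h(0)\ge2/3$ and $\mathbb Eh(G)\le1/3+o(1)$. By the heat equation,
$$\mathbb Eh(G)-h(0)=\frac12\int_0^1\mathbb E\big[(\nabla^2h)(\sqrt r\,G)\big]\,dr,$$
where
$$\nabla^2h=\alpha^2\chi\,\nabla^2f+2\alpha\sum_\mu\partial_\mu\chi\,\partial_\mu f+f\,\nabla^2\chi.$$
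By (5.3), the last two terms are $O(d^4)$. At the point $\sqrt rG$, they vanish whenever (5.2) holds. Their contribution is therefore $O(d^4)e^{-\Omega(d)}=o(1)$.

Lemma 5.1 bounds the first term, so
$$\frac13-o(1)\le72\sqrt2\,\epsilon^2\Big(\frac{\sqrt{Nt}}d+\frac{N\phi}{d^2}\Big).$$
For $d\ge d_0$, one of the two terms on the right is $\Omega(1)$. Thus $N=\Omega(d^2/(t\epsilon^4))$ or $N=\Omega(d^2/(\phi\epsilon^2))$. Since $\phi^2\le24\Phi(d,t)$, the bound follows. ∎

*Proof of the lower bound in Theorem 1.3.* Let $h(G,G')=\chi(G)\chi(G')f(\rho_G,\rho_{G'})$, and take $G'$ to be an independent copy of $G$. The difference $G-G'$ has the law of $\sqrt2G$, so $\rho_G$ and $\rho_{G'}$ are $\epsilon$-far with probability $1-o(1)$. Correctness gives
$$\mathbb Eh(G,G)-\mathbb Eh(G,G')\ge\tfrac13-o(1).$$
By Gaussian integration by parts, the left side equals
$$\int_0^1\mathbb E\Big[\sum_\mu(\partial_\mu\partial'_\mu h)\big(G,\ rG+\sqrt{1-r^2}\,G'\big)\Big]\,dr.$$
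Both arguments are standard Gaussian vectors. As before, the terms containing a derivative of $\chi$ are $O(d^4)$ and vanish outside an event of probability $e^{-\Omega(d)}$. Lemma 5.1 bounds the remaining term by $4\alpha^2Nd\phi$. For $d\ge d_0$, we obtain
$$N\sqrt{\Phi(d,\min\{t,N\})}=\Omega(d^2/\epsilon^2).$$

Using $\min\{t,N\}\le t$ gives the first term of the theorem. Using $\min\{t,N\}\le N$ gives $N\sqrt{N\log d+d\log^2d}=\Omega(d^2/\epsilon^2)$, and hence
$$N=\Omega\Big(\min\Big\{\frac{d^{4/3}}{\epsilon^{4/3}\log^{1/3}d},\ \frac{d^{3/2}}{\epsilon^2\log d}\Big\}\Big)=\Omega\Big(\frac{d^{4/3}}{\epsilon^{4/3}\log^{1/3}d}\Big).$$
This is the second term. ∎

*Proof of Corollary 1.4.* For $t=d$ and $\epsilon\le d^{-1/4}$, we have $d^2/(t\epsilon^4)\ge d^{3/2}/\epsilon^2$ and $\Phi(d,d)=O(d\log^2d)$. Theorem 1.1 gives the non-adaptive lower bound. Proposition 3.2 with $k=d$ gives the two-round upper bound. ∎
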